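\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\LF}{\mathcal{L}}
\newcommand{\hLF}{\widehat{\mathcal{L}}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\err}{\mathit{err}}
\newcommand{\herr}{\widehat{\mathit{err}}}
\newcommand{\lin}{\mathit{lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{A Perceptron Proof of Efficient Metric-Fair Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rothblum and Yona [ICML 2018] showed that linear and logistic predictors can be
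learned in polynomial time under an approximate individual-fairness constraint.
Their proof combines Rademacher bounds, a convex relaxation of the constraint,
convex programming in a kernel space, and a Chebyshev approximation of the
sigmoid.

We give a short, self-contained proof of the full theorem. The learner is a
perceptron: it corrects the pairs it treats unfairly when there are many of them,
and corrects its prediction errors otherwise. The analysis needs one potential
function and Hoeffding's inequality. The sigmoid is handled by truncating one
classical integral. The argument also gives a larger accuracy benchmark and a
better dependence on the slope of the sigmoid.
\end{abstract}

\section{Introduction}

When a learned predictor is used to make decisions about people, accuracy is not
the only requirement. Dwork {\em et al.} \cite{DHPRZ} proposed that the
predictions for any two individuals should differ by no more than their distance
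in a task-specific metric. A finite sample cannot certify such a condition for
all pairs in a population. Rothblum and Yona \cite{RY} therefore asked that it
hold up to a slack $\gamma$, for all but an $\alpha$ fraction of pairs. They
called the task of meeting this requirement with competitive accuracy {\em
probably approximately correct and fair} (PACF) learning.

The main result of their paper is that a relaxed form of this task can be solved
efficiently, for every metric and every distribution. Definitions appear in
Sections~\ref{sec:defs} and~\ref{sec:setting}.

\begin{theorem}[{\cite[Section 5]{RY}}]\label{thm:main}
Fix $L>0$ and $\gamma^\star\in(0,1)$. The linear predictors $H_{\lin}$ and the
logistic predictors $H_{\phi,L}$ are $g$-relaxed PACF learnable for
$g(\alpha,\gamma)=(\alpha\gamma-\gamma^\star,\gamma^\star)$. The sample size and
running time are polynomial in
$1/\epsilon$, $1/\epsilon_\alpha$, $1/\epsilon_\gamma$ and $\log(1/\delta)$.
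\end{theorem}

\subsection{This Work: A Direct Proof}

We prove Theorem~\ref{thm:main} from two textbook facts: Hoeffding's inequality
and the partial fraction expansion of $\tanh$.

\paragraph{The original argument.}
The fraction of violated pairs is neither a Lipschitz nor a convex function of
the predictor, and \cite{RY} introduce a surrogate for each defect. A ramp loss
gives uniform convergence through Rademacher complexity and contraction. An
$\ell_1$ loss gives a convex program, which is made finite-dimensional by the
representer theorem and passed to a solver. Finally, the sigmoid is placed near a
ball of the kernel space by a lemma of Shalev-Shwartz, Shamir and Sridharan
\cite{SSS}, which has a substantial proof of its own.

\paragraph{Algorithm overview.}
Our learner works with the violation count itself. In each round it audits its
current predictor on fresh pairs. If the audit fails, it moves the two
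predictions in each violated pair towards each other. If the audit passes, it
records the predictor and moves the predictions towards the labels. At the end it
returns the most accurate recorded predictor. The output is fair because it has
passed an audit on fresh data, so uniform convergence is not needed.

For accuracy, compare with a competitor that is approximately fair with a smaller
slack $\sigma$. On a pair that we violate, our gap exceeds the competitor's by
$\gamma-\sigma$, unless the competitor violates that pair as well. This excess
plays the role of the perceptron's margin, and it makes every failed audit bring
us closer to the competitor. A passed audit does the same, unless we are already
nearly as accurate. The distance cannot fall forever. There is no surrogate loss
and no optimization problem to solve.

\paragraph{Logistic predictors.}
The sigmoid is a superposition of sine waves whose weights decay exponentially
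with the frequency. Discarding frequencies above $R$ costs $e^{-\pi R}$ in
accuracy, and the Taylor series of what remains has kernel norm $e^{O(LR)}$. For
accuracy $\eta$ this gives squared norm at most $\eta^{-4L}$, for every $L>0$.
The bound used in \cite{RY} is $6L^4+\exp(9L\log(2L/\eta)+5)$, for $L\ge3$.

\paragraph{The resulting guarantees.}
The proof gives slightly more than Theorem~\ref{thm:main}. The competitor's
violation rate may be nearly $\alpha(\gamma-\gamma^\star)$, in place of
$\alpha\gamma-\gamma^\star$, and the parameter $\epsilon_\gamma$ is unnecessary.
With $\eta=\min\{\epsilon,\epsilon_\alpha\}/5$, we use
$\widetilde O(\eta^{-4})$ examples for $H_{\lin}$ and
$\widetilde O(\eta^{-4L-4})$ for $H_{\phi,L}$, and the time is quadratic in the
sample size.\footnote{For $H_{\lin}$, the explicit sample bound inside the proof
in \cite{RY} is incomparable to ours. It depends on $\epsilon_\gamma$, but it is
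only quadratic in $1/\epsilon$ and has no $\log(1/\eta)$ factor.} The uniform
convergence and hardness theorems of \cite{RY} are separate results, which we
neither use nor reprove.

\paragraph{Organization.}
{\bf Section~\ref{sec:related}} credits the ideas we build on, and {\bf
Section~\ref{sec:defs}} recalls the definitions. The whole proof is in {\bf
Section~\ref{sec:learning}}. {\bf Section~\ref{sec:conclusions}} lists some
remaining questions.

\subsection{Further Related Work}\label{sec:related}

Switching between steps for a constraint and steps for an objective is Polyak's
method \cite{Pol}. Lan and Zhou \cite{LZ} analyze it for convex constraints that
are estimated from samples. The closest algorithm to ours is that of Kim,
Reingold and Rothblum \cite{KRR}, who use this method to learn finite-dimensional
linear predictors under {\em metric multifairness}, a different and convex
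requirement. Our potential argument is the standard one for the perceptron
\cite{Nov}; see \cite{FS} for kernels and for competitors that make mistakes.

Bechavod, Jung and Wu \cite{BJW} already use the observation that a violated pair
supplies a margin against a competitor with smaller slack (see also \cite{Bec}).
They obtain PACF-type guarantees without uniform convergence, through a reduction
to online learning. Their competitor must be fair on all the pairs presented,
whereas in Theorem~\ref{thm:main} it may violate a constant fraction. Hopkins
{\em et al.} \cite{HKLM} bound the sample complexity of agnostic PACF learning by
a reduction to the realizable case. We know of no earlier proof of the full
Theorem~\ref{thm:main} other than the one in \cite{RY}.

Our feature map for logistic predictors, and the embedding of power series into
it, are from \cite{SSS}. Goel {\em et al.} \cite{GKKT} give a polynomial norm
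bound for the sigmoid of fixed slope with a related kernel. The integral formula
we use is classical, as is approximation by discarding high frequencies. Koehler
and Wu \cite{KW} use the Fourier transform of the sigmoid to obtain polynomial
approximations in $L^2$ under distributional assumptions. Our contribution is to
assemble these ideas into a direct proof.

\section{Fairness Definitions and Learning Objectives}\label{sec:defs}

We follow \cite{RY}. Let $d:\X^2\to[0,1]$ be a metric and $\D$ a distribution on
$\X\times\{0,1\}$.\footnote{The negative label is written as $-1$ in \cite{RY}.
Using $-1$ literally in the absolute loss adds the same constant to the error of
every predictor, so the statements are unaffected.} A {\em predictor} is a
function $h:\X\to[0,1]$. Its error is $\err(h)=\mathbb{E}_{\D}|h(x)-y|$. For a
class $H$ we write $\err(H)=\inf_{h\in H}\err(h)$, with $\err(\emptyset)=\infty$.

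\begin{definition}[Approximate metric-fairness]
A predictor $h$ {\em $\gamma$-violates} a pair $(x,x')$ if
$|h(x)-h(x')|>d(x,x')+\gamma$. Let $\LF_\gamma(h)$ be the probability of this
event for independent $x,x'\sim\D$. We call $h$ {\em $(\alpha,\gamma)$-fair} if
$\LF_\gamma(h)\le\alpha$, and write $H^{\alpha,\gamma}$ for the set of such
predictors in $H$.
\end{definition}

\begin{definition}[$g$-relaxed PACF learning]\label{def:pacf}
The learner receives $d$, parameters
$\alpha,\gamma,\epsilon,\epsilon_\alpha,\epsilon_\gamma,\delta\in(0,1)$, and
i.i.d.\ examples from $\D$. For every $d$ and $\D$, with probability at least
$1-\delta$, it must return a predictor $h$, not necessarily in $H$, such that
\[
\LF_\gamma(h)\le\alpha
\qquad\text{and}\qquad
\err(h)\le
\err\big(H^{g(\alpha,\gamma)-(\epsilon_\alpha,\epsilon_\gamma)}\big)+\epsilon .
\]
\end{definition}

\section{Efficient Relaxed-PACF Learning}\label{sec:learning}

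We first give a learner for any class that is close to linear in some feature
space. We then supply feature spaces for the two classes of
Theorem~\ref{thm:main}.

\subsection{Setting}\label{sec:setting}

The domain $\X$ lies in the unit ball of a real Hilbert space $E$ of any
dimension. Running time counts arithmetic operations, inner products and
evaluations of $d$. With $\phi_\ell(z)=1/(1+e^{-4\ell z})$, the two classes are
\begin{align*}
H_{\lin}&=\{x\mapsto(1+\ip{w}{x})/2 \;:\; \|w\|\le1\},\\
H_{\phi,L}&=\{x\mapsto\phi_\ell(\ip{w}{x}) \;:\; \|w\|\le1,\ 0\le\ell\le L\}.
\end{align*}

\begin{definition}\label{def:approx}
A map $\psi$ from $\X$ to the unit ball of a Hilbert space $\V$ {\em
$(B,\eta)$-approximates} a class $H$ of predictors if for every $h\in H$ there is
$u\in\V$ with $\|u\|\le B$ and $|\ip{u}{\psi(x)}-h(x)|\le\eta$ for all $x\in\X$.
\end{definition}

\subsection{A Fair Perceptron}

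Let $\clip(p)=\min\{1,\max\{0,p\}\}$ and $\sign(0)=0$. Given $\psi$, $B\ge1$ and
$\alpha,\gamma,\eta,\delta\in(0,1)$, the learner runs as follows.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
Set $T=\lfloor4B^2/\eta^2\rfloor+1$, \ $n=\lceil\ln(8T/\delta)/(2\eta^2)\rceil$
and $v_1=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $f_t(x)=\ip{v_t}{\psi(x)}$ and $h_t=\clip\circ f_t$.
\item Draw $n$ fresh pairs $((x,y),(x',y'))$ from $\D\times\D$. Let $\hE_t$
denote the average over these pairs. Let $\hLF_{t,\gamma}(h)$ be the fraction of
them that $h$ $\gamma$-violates, and let $\herr_t(h)=\hE_t|h(x)-y|$.
\item If $\hLF_{t,\gamma}(h_t)\le\alpha-\eta$, {\em accept} $h_t$ and set
\[
\Delta_t=\hE_t[a\,\psi(x)],\qquad\text{where } a=\sign(h_t(x)-y).
\]
Otherwise {\em reject} $h_t$ and set
\[
\Delta_t=\hE_t[s\,(\psi(x)-\psi(x'))],
\]
where $s=\sign(h_t(x)-h_t(x'))$ if $h_t$ $\gamma$-violates $(x,x')$, and $s=0$
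if not.
\item Let $v_{t+1}=v_t-\frac{\eta}{4}\Delta_t$.
\end{enumerate}
Return an accepted $h_t$ with the least $\herr_t(h_t)$, or the constant $1/2$ if
none was accepted.
\end{minipage}}
\end{center}

The sample size is
$m=2nT=O\big(B^2\eta^{-4}\log\frac{2B}{\eta\delta}\big)$. Each $v_t$ is stored as
a linear combination of the vectors $\psi(x)$ seen so far, so evaluating $f_t$ at
a point takes at most $m$ kernel values $\ip{\psi(x)}{\psi(x')}$. The whole run
takes $O(m^2)$ operations and kernel evaluations.

\begin{theorem}\label{thm:perceptron}
Suppose that $\psi$ $(B,\eta)$-approximates $H$, and let
\[
H^\star=\bigcup_{0\le\sigma\le\gamma}H^{\alpha(\gamma-\sigma)-5\eta,\;\sigma}.
\]
With probability at least $1-\delta$, the output $h$ is $(\alpha,\gamma)$-fair
and $\err(h)\le\err(H^\star)+5\eta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:perceptron}]
If $H^\star$ is nonempty, fix $h^\star\in H^\star$ with
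$\err(h^\star)\le\err(H^\star)+\eta$. Let $\sigma$ witness its membership in
$H^\star$, and let $u$ be its vector from Definition~\ref{def:approx}. If
$H^\star$ is empty, only fairness needs proof, and everything involving $h^\star$
can be omitted.

\medskip\noindent{\em Estimates.}
Hoeffding's inequality \cite{Hoe} says that the average of $n$ i.i.d.\
$[0,1]$-valued variables is more than $\eta$ from its mean with probability at
most $2e^{-2n\eta^2}$. This is at most $\delta/(4T)$. The pairs of round $t$ are
independent of $h_t$. Hence, with probability at least $1-\delta$, all $4T$
estimates
\[
\hLF_{t,\gamma}(h_t),\qquad \herr_t(h_t),\qquad
\hLF_{t,\sigma}(h^\star),\qquad \herr_t(h^\star)
\]
are within $\eta$ of their population values. Assume this from now on.

\medskip\noindent{\em Fairness.}
An accepted $h_t$ has $\LF_\gamma(h_t)\le(\alpha-\eta)+\eta=\alpha$, and a
constant predictor violates no pair. So the output is $(\alpha,\gamma)$-fair.

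\medskip\noindent{\em Accuracy.}
We measure the progress of round $t$ by $P_t=\ip{\Delta_t}{v_t-u}$.

\begin{claim}\label{cl:progress}
If $h_t$ is accepted, then $P_t\ge\herr_t(h_t)-\herr_t(h^\star)-\eta$. If $h_t$
is rejected, then $P_t\ge\eta$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:progress}]
Since $\clip$ is nondecreasing and $1$-Lipschitz, all reals $p,q$ satisfy
\begin{equation}\label{eq:clip}
\sign\big(\clip(p)-\clip(q)\big)\,(p-q)\ \ge\ |\clip(p)-\clip(q)|.
\end{equation}
Suppose $h_t$ is accepted. Replacing $\ip{u}{\psi(x)}$ by $h^\star(x)$ costs at
most $\eta$, so
\[
P_t\ \ge\ \hE_t\big[a\,(f_t(x)-y)\big]-\hE_t\big[a\,(h^\star(x)-y)\big]-\eta .
\]
The first average is at least $\herr_t(h_t)$, by \eqref{eq:clip} and
$\clip(y)=y$. The second is at most $\herr_t(h^\star)$, since $|a|\le1$.

Suppose $h_t$ is rejected. On every pair,
\begin{align*}
s\,(f_t(x)-f_t(x'))&\ \ge\ |s|\,(d(x,x')+\gamma),\\
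s\,(h^\star(x)-h^\star(x'))&\ \le\ |s|\,(d(x,x')+\sigma)
 +\mathbf{1}[\,h^\star\text{ $\sigma$-violates }(x,x')\,].
\end{align*}
The first line follows from \eqref{eq:clip} and the definition of $s$. The second
uses $|h^\star(x)-h^\star(x')|\le1$ when the indicator is $1$. Subtract and
average, noting that $\hE_t|s|=\hLF_{t,\gamma}(h_t)>\alpha-\eta$. Replacing
$\ip{u}{\psi(\cdot)}$ by $h^\star$ now costs at most $2\eta$, so
\begin{align*}
P_t&\ \ge\ (\gamma-\sigma)\,\hLF_{t,\gamma}(h_t)-\hLF_{t,\sigma}(h^\star)-2\eta\\
&\ \ge\ (\gamma-\sigma)(\alpha-\eta)-\big(\alpha(\gamma-\sigma)-4\eta\big)-2\eta
\ \ge\ \eta. \qedhere
\end{align*}
\end{proof}

Because $\|\Delta_t\|\le2$, any round with $P_t\ge\eta$ satisfies
\[
\|v_{t+1}-u\|^2
=\|v_t-u\|^2-\frac{\eta}{2}P_t+\frac{\eta^2}{16}\|\Delta_t\|^2
\le\|v_t-u\|^2-\frac{\eta^2}{4}.
\]
As $\|v_1-u\|^2\le B^2<T\eta^2/4$, some round $t$ has $P_t<\eta$. By
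Claim~\ref{cl:progress}, this $h_t$ is accepted and
$\herr_t(h_t)\le\herr_t(h^\star)+2\eta$. The output $h$ has the least estimated
error among the accepted predictors, and therefore
\[
\err(h)\le\herr_t(h_t)+\eta\le\herr_t(h^\star)+3\eta
\le\err(h^\star)+4\eta\le\err(H^\star)+5\eta. \qedhere
\]
\end{proof}

For the rest of the paper, $\eta=\min\{\epsilon,\epsilon_\alpha\}/5$ and
$g(\alpha,\gamma)=(\alpha\gamma-\gamma^\star,\gamma^\star)$, where
$\gamma^\star\in(0,1)$ is arbitrary.

\begin{corollary}\label{cor:pacf}
If $\psi$ $(B,\eta)$-approximates $H$, then the fair perceptron meets the
requirements of Definition~\ref{def:pacf}.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:pacf}]
It suffices to show that every
$h\in H^{g(\alpha,\gamma)-(\epsilon_\alpha,\epsilon_\gamma)}$ lies in $H^\star$.
Such an $h$ satisfies
\[
0\le\LF_{\gamma^\star}(h)\le\LF_{\gamma^\star-\epsilon_\gamma}(h)
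\le\alpha\gamma-\gamma^\star-\epsilon_\alpha
\le\alpha(\gamma-\gamma^\star)-5\eta .
\]
Thus $\gamma^\star\le\gamma$, and we may take $\sigma=\gamma^\star$.
\end{proof}

\subsection{Linear Regression}

\begin{theorem}\label{thm:linear}
$H_{\lin}$ is $g$-relaxed PACF learnable from
$m=O\big(\eta^{-4}\log\frac{1}{\eta\delta}\big)$ examples in time $O(m^2)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
In $\V=\mathbb{R}\oplus E$, take $\psi(x)=(1,x)/\sqrt2$ and $u=(1,w)/\sqrt2$.
Both have norm at most $1$, and $\ip{u}{\psi(x)}=(1+\ip{w}{x})/2$. Apply
Corollary~\ref{cor:pacf} with $B=1$.
\end{proof}

The linear learner of \cite{RY} is proper, and ours can be made proper too. Start
at $v_1=(1,0)/\sqrt2$, and after each step project onto the closed convex set
$\{(1,w)/\sqrt2:\|w\|\le1\}$. This resets the first component and, if necessary,
rescales the second. The projection cannot increase the distance to $u$, so the
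proof still applies, and now every $h_t$ lies in $H_{\lin}$.

\subsection{Logistic Regression}

\begin{theorem}\label{thm:logistic}
For every $L>0$, $H_{\phi,L}$ is $g$-relaxed PACF learnable from
$m=O\big((L+1)\,\eta^{-4L-4}\log\frac{1}{\eta\delta}\big)$ examples in time
$O(m^2)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
We first replace the sigmoid by a power series with small coefficients. Put
$R=\frac1\pi\ln\frac1\eta$.

\begin{claim}\label{cl:sigmoid}
For every $\ell\in[0,L]$ there are reals $b_0,b_1,\dots$ such that
\[
|b_j|\le\frac{(4LR)^j}{2\cdot j!}\quad\text{for all } j,
\qquad\text{and}\qquad
\Big|\phi_\ell(z)-\sum_{j\ge0}b_jz^j\Big|\le\eta\quad\text{for all }|z|\le1 .
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:sigmoid}]
For real $r$, with $k$ ranging over the odd positive integers,
\begin{equation}\label{eq:integral}
\frac{1}{1+e^{-r}}-\frac12
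=\sum_k\frac{2r}{r^2+k^2\pi^2}
=\sum_k\int_0^\infty2e^{-k\pi\xi}\sin(r\xi)\,d\xi
=\int_0^\infty\frac{\sin(r\xi)}{\sinh(\pi\xi)}\,d\xi .
\end{equation}
The first equality is Euler's partial fraction expansion of $\frac12\tanh\frac
r2$. The last sums a geometric series. The interchange is valid because
$|\sin(r\xi)|\le|r|\xi$ and $\xi/\sinh(\pi\xi)$ is integrable. Now cut the
integral at $R$, and define
\[
p(z)=\frac12+\int_0^R\frac{\sin(4\ell z\xi)}{\sinh(\pi\xi)}\,d\xi .
\]
For $\xi\ge R$ we have $e^{-\pi\xi}\le\eta\le1/5$, so
$1/\sinh(\pi\xi)=2e^{-\pi\xi}/(1-e^{-2\pi\xi})\le\pi e^{-\pi\xi}$. By
\eqref{eq:integral},
\[
|\phi_\ell(z)-p(z)|\le\int_R^\infty\pi e^{-\pi\xi}\,d\xi=\eta .
\]
Expanding the sine in its Taylor series gives $p(z)=\sum_jb_jz^j$ with
$b_0=1/2$. For $j\ge1$, the inequality $\sinh(\pi\xi)\ge\pi\xi$ gives
\[
|b_j|\le\frac{(4L)^j}{j!}\int_0^R\frac{\xi^j}{\pi\xi}\,d\xi
=\frac{(4LR)^j}{\pi j\cdot j!}\le\frac{(4LR)^j}{2\cdot j!}.
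\]
These bounds are summable, which justifies integrating term by term.
\end{proof}

As in \cite{SSS}, a power series in $\ip{w}{x}$ is a linear function of the
monomials of $x$. Let $\V=\bigoplus_{j\ge0}E^{\otimes j}$, where
$\ip{w^{\otimes j}}{x^{\otimes j}}=\ip{w}{x}^j$, and set
\[
\psi(x)=\big(2^{-(j+1)/2}\,x^{\otimes j}\big)_{j\ge0},
\qquad\text{so that}\qquad
\ip{\psi(x)}{\psi(x')}=\frac{1}{2-\ip{x}{x'}} .
\]
Thus $\|\psi(x)\|\le1$, and a kernel value costs $O(1)$ operations. Given a
predictor $x\mapsto\phi_\ell(\ip{w}{x})$ in $H_{\phi,L}$, take
$u=\big(2^{(j+1)/2}\,b_j\,w^{\otimes j}\big)_{j\ge0}$. By
Claim~\ref{cl:sigmoid},
\[
\|u\|\le\sum_{j\ge0}2^{(j+1)/2}|b_j|\le e^{4\sqrt2LR}
=\eta^{-4\sqrt2L/\pi}\le\eta^{-2L},
\]
and $\ip{u}{\psi(x)}=\sum_jb_j\ip{w}{x}^j$ is within $\eta$ of
$\phi_\ell(\ip{w}{x})$ on $\X$. Apply Corollary~\ref{cor:pacf} with
$B=\eta^{-2L}$.
\end{proof}

Theorems~\ref{thm:linear} and~\ref{thm:logistic} together prove
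Theorem~\ref{thm:main}.

\paragraph{Squared loss.}
It is noted in \cite{RY} that the result also holds for
$\err(h)=\mathbb{E}(h(x)-y)^2$. For this version, use $a=2(h_t(x)-y)$ in the
algorithm. Then $a\,(f_t(x)-y)\ge2(h_t(x)-y)^2$ by \eqref{eq:clip}, while
$a\,(h^\star(x)-y)\le(h_t(x)-y)^2+(h^\star(x)-y)^2$. Since $|a|\le2$, the first
part of Claim~\ref{cl:progress} holds with $2\eta$ in place of $\eta$, and
$\|\Delta_t\|\le2$ as before. The excess error becomes $6\eta$, so it suffices to
take $\eta=\min\{\epsilon,\epsilon_\alpha\}/6$.

\section{Conclusions and Future Directions}\label{sec:conclusions}

The proof confines each limitation of Theorem~\ref{thm:main} to a single step.

\paragraph{The relaxed benchmark.}
The factor $\gamma-\sigma$ comes from Claim~\ref{cl:progress}. A pair violated by
the learner earns a margin of $\gamma-\sigma$, while a pair violated by the
competitor is charged $1$. Can an efficient update improve this rate of exchange?

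\paragraph{Steep sigmoids.}
The slope enters only through the norm bound $\eta^{-2L}$. The hardness result of
\cite{SSS} is evidence against a polynomial dependence on $L$. It does not
exclude a running time of $C(L)\cdot\mathrm{poly}(1/\eta)$ in which the degree of
the polynomial is independent of $L$, and our argument leaves this open.

\end{document}
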